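# ADMISSIBLE PREDICTION OF INDEPENDENT POISSON OBSERVABLES UNDER α-DIVERGENCES AND DENSITY POWER DIVERGENCES

Claude

*Autonomous unpublished manuscript*

Prediction of $d$ independent Poisson counts is studied under every α-divergence of positive order and every density power divergence. For a broad class of priors, an integral test is shown to be necessary and sufficient for admissibility of the generalized Bayes predictive distribution. The test is the same for all these α-divergences, including the Hellinger and chi-square losses, and the Jeffreys prior fails it exactly when $d\ge3$. Under the density power divergence with exponent $\kappa$, the Jeffreys prior fails it exactly when $(1-\kappa)d>2$. In particular, the Jeffreys predictive distribution is admissible in every dimension under the Brier score.

**1. Introduction.** Let $x=(x_1,\dots,x_d)$ and $y=(y_1,\dots,y_d)$ consist of independent Poisson variables with means $a_i\lambda_i$ and $b_i\lambda_i$. The positive numbers $a_i,b_i$ are known and $\lambda\in[0,\infty)^d$ is unknown. Having seen $x$, we report a probability distribution $q(\cdot|x)$ for $y$. Its risk under a divergence $D$ is

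$$R(\lambda,q)=\sum_x p(x|\lambda)\,D\big(p(\cdot|\lambda),q(\cdot|x)\big),$$

where $p(\cdot|\lambda)$ is the distribution of $y$. We call $q$ admissible if no predictive distribution has risk at most $R(\lambda,q)$ for all $\lambda$ and smaller for some $\lambda$.

We use two families of losses. The α-divergence of order $\gamma>0$ is

$$D(p,q)=\frac{1}{\gamma(1-\gamma)}\Big\{1-\sum_y p(y)^\gamma q(y)^{1-\gamma}\Big\},\tag{1}$$

read as the Kullback–Leibler divergence when $\gamma=1$. Up to constant factors, $\gamma=1/2$ gives the squared Hellinger distance and $\gamma=2$ the chi-square divergence. The density power divergence with exponent $\kappa>0$ [Basu, Harris, Hjort and Jones (1998)] is

$$D(p,q)=\sum_y\Big\{\frac{p(y)^{1+\kappa}}{\kappa(1+\kappa)}-\frac{p(y)q(y)^\kappa}{\kappa}+\frac{q(y)^{1+\kappa}}{1+\kappa}\Big\}.\tag{2}$$

For $\kappa=1$ this is $\frac12\sum_y\{p(y)-q(y)\}^2$, the divergence of the Brier score. We set $\kappa=0$ in case (1) and $\gamma=1$ in case (2). Then both losses have the form

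$$D(p,q)=\sum_y q(y)^{1+\kappa}\varphi\Big(\frac{p(y)}{q(y)}\Big),\qquad \varphi(1)=\varphi'(1)=0,\quad \varphi''(u)=u^{\gamma+\kappa-2}.\tag{3}$$

Every term is nonnegative, and terms with $q(y)=0$ are defined as limits.

Write $|\lambda|=\sum_i\lambda_i$. For the Kullback–Leibler loss, with $a_i$ and $b_i$ not depending on $i$, Komaki (2004) studied the priors

$$\pi_{\alpha,\beta}(d\lambda)=|\lambda|^{-\alpha}\prod_i\lambda_i^{\beta_i-1}\,d\lambda,\qquad \beta_i>0,\quad |\beta|>\alpha.\tag{4}$$

He proved that the Bayesian predictive distribution is admissible if $|\beta|-\alpha\le1$ and inadmissible otherwise. For $d\ge3$, the Jeffreys prior $\pi_{\rm J}$, which has $\alpha=0$ and $\beta_i=1/2$, is improved by the prior $\pi_{\rm S}$ with $\alpha=d/2-1$ and $\beta_i=1/2$. This theory has been extended to proper priors [Komaki (2006)], unequal durations [Komaki (2015)], nonhomogeneous processes [Komaki (2021)] and superharmonic priors [Li and Komaki (2022)]. There are counterparts for normal models [Brown, George and Xu (2008)] and gamma models [Komaki (2026) and Li and Komaki (2026)]. All these results use the Kullback–Leibler loss.

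Work on other losses has concentrated on normal and other location models. For a normal mean with $d\ge3$, the best invariant predictive density can be improved under α-divergences [Ghosh, Mergel and Datta (2008) and Maruyama, Matsuda and Ohnishi (2019)] and under integrated squared error [Kubokawa, Marchand and Strawderman (2015)]. For the Poisson model, Komaki (2004) closed by asking about the admissibility of the Jeffreys and shrinkage procedures under other losses. He expected the former to be inadmissible under many of them. To our knowledge, this question has remained open.

We answer it for the losses (1) and (2). The boundary $|\beta|-\alpha=1$ turns out to be exact for every order $\gamma>0$. Under (2) the boundary moves with $\kappa$, and for $\kappa\ge1$ the Jeffreys procedure is admissible in every dimension. Komaki's proof writes the predictive risk as an integral of estimation risks. That representation comes from the chain rule for the Kullback–Leibler divergence, so a different argument is needed here.

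Section 2 describes the priors and states the integral test. Section 3 proves its inadmissibility half and applies it to the priors (4). Section 4 discusses the method and its sources. The remaining proofs are in the Appendix.

**2. An integral test for admissibility.** We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when also $B\lesssim A$. Constants may depend on $d,a,b,\gamma,\kappa$ and the prior $\pi$, and $C$ may change from line to line. We use the notation $\lambda^z=\prod_i\lambda_i^{z_i}$ and $x!=\prod_i x_i!$, with $0^0=1$.

A positive measurable function $g$ on $[1,\infty)$ is called *moderate* if, for some $K$,

$$g(r')\le Kg(r)\max(r'/r,\,r/r')^K\qquad\text{for all }r,r'\ge1.$$

Throughout, $\pi$ is a measure on $[0,\infty)^d$ that is finite on bounded sets. We assume that on $\{|\lambda|>r_0\}$, for some $r_0\ge1$, it has a density satisfying

$$\frac{d\pi}{d\lambda}\asymp g(|\lambda|)\prod_i\lambda_i^{\beta_i-1},\qquad g\text{ moderate},\quad\beta_i>0.\tag{5}$$

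No smoothness is required. The priors (4) correspond to $g(r)=r^{-\alpha}$.

For a measure $G$, put

$$m_G(x)=\int p(x|\lambda)\,dG,\qquad H_G(x,y)=\int p(x|\lambda)p(y|\lambda)^\gamma\,dG,$$

$$N_G(x)=\Big\{\sum_yH_G(x,y)^{1/\gamma}\Big\}^\gamma,\qquad q_G(y|x)=\Big\{\frac{H_G(x,y)}{N_G(x)}\Big\}^{1/\gamma}.$$

If $m_G(x)$ and $N_G(x)$ are positive and finite, then every distribution $q$ satisfies

$$\int p(x|\lambda)D(p(\cdot|\lambda),q)\,dG=\int p(x|\lambda)D\big(p(\cdot|\lambda),q_G(\cdot|x)\big)\,dG+N_G(x)D\big(q_G(\cdot|x),q\big).\tag{6}$$

For $\gamma\ne1$ this follows by inserting $H_G=N_Gq_G^\gamma$ into (1). For $\gamma=1$, $q_G$ is the posterior mean of $p(\cdot|\lambda)$, and (6) is the usual decomposition of a Bregman divergence about the mean. Thus $q_\pi$ is the generalized Bayes predictive distribution [Aitchison (1975) and Corcuera and Giummolè (1999)]. Under (2) it is the ordinary Bayesian predictive distribution, whatever the value of $\kappa$.

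In place of a closed form for $q_\pi$, we use two-sided bounds. Let

$$\sigma(x)=\prod_i(1+x_i)^{-1/2},\qquad \Delta=\Delta(x,y)=\sum_i\Delta_i,\qquad \Delta_i=\frac{(b_ix_i-a_iy_i)^2}{1+x_i+y_i}.$$

For each fixed $\epsilon>0$,

$$\frac{1+y_i}{1+x_i}+\frac{1+x_i}{1+y_i}\lesssim1+\Delta,\qquad \sum_ye^{-\epsilon\Delta}\asymp\frac1{\sigma(x)},\qquad \Delta\lesssim|x|+|y|.\tag{7}$$

Indeed, if one of the two ratios exceeds a large constant, then $\Delta_i\asymp1+x_i+y_i$. Otherwise $\Delta_i\asymp(b_ix_i-a_iy_i)^2/(1+x_i)$. The sum over $y_i$ therefore consists of a bounded geometric part and a Gaussian part of order $(1+x_i)^{1/2}$.

THEOREM 1. *Uniformly in $x$ and $y$,*

$$N_\pi(x)\asymp m_\pi(x)\asymp g(1+|x|)\prod_i(1+x_i)^{\beta_i-1},\tag{8}$$

$$\sigma(x)e^{-C\Delta}\lesssim q_\pi(y|x)\lesssim\sigma(x)e^{-\Delta/C}.\tag{9}$$

*The risk of $q_\pi$ is finite for every $\lambda$.*

PROOF. Put $t_i=a_i+\gamma b_i$ and $Z_G(z)=\int\lambda^ze^{-t\cdot\lambda}\,dG$ for $z\in[0,\infty)^d$. Then

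$$H_G(x,y)=\frac{a^xb^{\gamma y}}{x!\,(y!)^\gamma}Z_G(x+\gamma y).\tag{10}$$

Lemma 1(a) below, with $a$ in place of $t$, gives the estimate of $m_\pi$. Now let $z=x+\gamma y$. For fixed $s>0$, Stirling's formula gives $\Gamma(u+s)\asymp(1+u)^{s-1/2}(u/e)^u$ on $u\ge0$. Hence, by Lemma 1(a),

$$\frac{H_\pi(x,y)}{m_\pi(x)}\asymp\frac{g(1+|z|)}{g(1+|x|)}\prod_i(1+y_i)^{-\gamma/2}\Big(\frac{1+z_i}{1+x_i}\Big)^{\beta_i-1/2}e^{-B_i},$$

where

$$B_i=x_i\log\frac{x_it_i}{z_ia_i}+\gamma y_i\log\frac{y_it_i}{z_ib_i}.$$

If $z_i=0$, then $B_i=\Delta_i=0$. Otherwise $z_i\asymp1+x_i+y_i$, and $B_i/z_i$ is the Kullback–Leibler divergence between Bernoulli laws with means $u=x_i/z_i$ and $u_0=a_i/t_i$. This lies between $2(u-u_0)^2$ and $(u-u_0)^2/\{u_0(1-u_0)\}$. Since $u-u_0=\gamma(b_ix_i-a_iy_i)/(t_iz_i)$, we get $B_i\asymp\Delta_i$.

By (7), the product of the remaining factors differs from $\sigma(x)^\gamma$ by a factor of at most $C(1+\Delta)^C$ in either direction. So $(H_\pi/m_\pi)^{1/\gamma}$ obeys the bounds in (9). Summing over $y$ gives $N_\pi\asymp m_\pi$, and (9) follows.

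Finally, $q_\pi(y|x)\ge e^{-C(1+|x|+|y|)}$, while Poisson probabilities decrease faster than any exponential. Hence the risk is finite. □

Let $E_z$ denote expectation under the probability measure $\lambda^ze^{-t\cdot\lambda}\pi(d\lambda)/Z_\pi(z)$. Put $r_z=1+\sum_iz_i/t_i$ and $\ell_z=\log\{(1+|\lambda|)/r_z\}$.

LEMMA 1. *For any fixed $t\in(0,\infty)^d$, the following hold uniformly in $z\in[0,\infty)^d$.*

(a) $Z_\pi(z)\asymp g(1+|z|)\prod_i\Gamma(z_i+\beta_i)t_i^{-z_i}$.

(b) $E_z[|\ell_z|e^{A|\ell_z|}]\lesssim r_z^{-1/2}$ *for each fixed $A>0$.*

(c) $\partial^2\log Z_\pi(z)/\partial z_i^2\lesssim1/z_i$ *when $z_i\ge1$.*

Lemma 1 is proved in the Appendix.

To state the test, label the coordinates so that $\beta_1=\max_i\beta_i$, and set

$$c_i=\beta_i-\kappa/2,\qquad I_+=\{1\}\cup\{i:c_i>0\},\qquad I_0=\{i\ge2:c_i=0\},$$

$$J(r)=g(r)\,r^{\sum_{i\in I_+}c_i}\,(1+\log r)^{\#I_0}.$$

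For every α-divergence this reduces to $J(r)=g(r)r^{|\beta|}$. The function $J$ arises from summing the weights

$$w(x)=g(1+|x|)\prod_i(1+x_i)^{c_i-1}\asymp N_\pi(x)\sigma(x)^\kappa.$$

LEMMA 2. *For every moderate function $F$,*

$$\sum_xw(x)F(1+|x|)\lesssim\int_1^\infty F(r)J(r)\,\frac{dr}{r}.$$

*The implied constant depends on $F$ only through its constant $K$.*

Our main result is the following.

THEOREM 2. *Let $d\ge1$ and let $\pi$ satisfy (5). Let the loss be (1) with any $\gamma>0$, or (2) with any $\kappa>0$. Then $q_\pi$ is admissible if and only if*

$$\int_1^\infty\frac{dr}{J(r)}=\infty.\tag{11}$$

Lemma 2 and the sufficiency of (11) are proved in the Appendix. Necessity is Theorem 3 below.

**3. Inadmissibility and the Jeffreys prior.** When the integral converges, we improve $q_\pi$ by perturbing its probabilities.

THEOREM 3. *If $\int_1^\infty dr/J(r)<\infty$, there is a predictive distribution $q'$ such that $R(\lambda,q')\le R(\lambda,q_\pi)$ for all $\lambda$, with strict inequality throughout $(0,\infty)^d$.*

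PROOF. Write $q=q_\pi$ and $\mathbf 1=(1,\dots,1)$. Define

$$W_\lambda(x,y)=p(x|\lambda)p(y|\lambda)^\gamma q(y|x)^{1-\gamma},\qquad \widetilde W_\lambda(x,y)=q(y|x)\sum_{y'}W_\lambda(x,y').$$

As at the end of the proof of Theorem 1, for each fixed $\lambda$,

$$\sum_yW_\lambda(x,y)=O(e^{-|x|}).\tag{12}$$

For a finite measure $G$ with finite support, let

$$U(z)=\frac{Z_G(z)}{Z_\pi(z)},\qquad f(x,y)=U(x+\gamma y)^{1/2},\qquad v(x)=\Big\{\sum_yq(y|x)f(x,y)^2\Big\}^{1/2}.$$

From (10) and $H_\pi=N_\pi q^\gamma$ we obtain

$$\int W_\lambda\,dG=N_\pi qf^2,\qquad\int\widetilde W_\lambda\,dG=N_\pi qv^2.\tag{13}$$

Lemma 3 below provides $\epsilon_0>0$, independent of $G$, such that

$$\mathcal E(G):=\sum_{x,y}N_\pi(x)q(y|x)^{1+\kappa}\{f(x,y)-v(x)\}^2\ge\epsilon_0G(\{\mathbf 1\}).\tag{14}$$

Choose $C_1$ so that

$$\Big|\frac{(1+u)^\nu-1}{\nu}-u\Big|\le C_1u^2\qquad\text{for }|u|\le\tfrac12,\quad\nu\in\{1-\gamma,\kappa,1+\kappa\},$$

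where the fraction means $\log(1+u)$ if $\nu=0$. Put $M=2C_1+2$. Let $\mathcal H$ be the set of functions $h(x,y)$ with $|h|\le1/4$ and

$$\bar h(x):=\sum_yq(y|x)h(x,y)\le0\qquad\text{for all }x.$$

This set is convex, and it is compact under pointwise convergence. The functional

$$\Phi_\lambda(h)=\sum_{x,y}q^\kappa\big\{(W_\lambda-\widetilde W_\lambda)h-M(W_\lambda+\widetilde W_\lambda)h^2\big\}$$

is concave on $\mathcal H$, and it is continuous by (12).

First, we find one nonzero $h$ with $\Phi_\lambda(h)\ge0$ for all $\lambda$. If $G(\{\mathbf 1\})>0$, then $f,v>0$, and we set

$$h_G=\frac1{2M}\,\frac{f-v}{f+v}.$$

The map $u\mapsto(\sqrt u-v)/(\sqrt u+v)$ is concave, so Jensen's inequality gives $h_G\in\mathcal H$. By (13) and $f^2+v^2\le(f+v)^2$,

$$\int\Phi_\lambda(h_G)\,dG\ge\Big(\frac1{2M}-\frac1{4M}\Big)\mathcal E(G).$$

If $G(\{\mathbf 1\})=0$, we take $h_G=0$. In both cases, with $\epsilon_1=\epsilon_0/(4M)$,

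$$\max_{h\in\mathcal H}\int\Phi_\lambda(h)\,dG\ge\epsilon_1G(\{\mathbf 1\}).\tag{15}$$

Let $\Lambda_0$ be a finite set of parameter values containing $\mathbf 1$. The set

$$\{u\in\mathbf R^{\Lambda_0}:\text{ for some }h\in\mathcal H,\ u_\lambda\le\Phi_\lambda(h)\text{ for all }\lambda\in\Lambda_0\}$$

is closed and convex. It contains the vector equal to $\epsilon_1$ at $\mathbf 1$ and to zero elsewhere. Otherwise a strictly separating linear functional, whose coefficients must be nonnegative, would define a measure violating (15). Since $\Lambda_0$ is arbitrary, compactness yields a single $h\in\mathcal H$ with $\Phi_\lambda(h)\ge0$ for all $\lambda$ and $\Phi_{\mathbf 1}(h)\ge\epsilon_1$. In particular, $h\ne0$.

Next, we construct $q'$. For the loss (1), let $q'=q(1+h-\bar h)$, which is a probability distribution for each $x$. We have

$$\sum W_\lambda(h-\bar h)=\sum(W_\lambda-\widetilde W_\lambda)h,\qquad \sum W_\lambda(h-\bar h)^2\le2\sum(W_\lambda+\widetilde W_\lambda)h^2.$$

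Therefore

$$\gamma\{R(\lambda,q)-R(\lambda,q')\}=\sum W_\lambda\frac{(1+h-\bar h)^{1-\gamma}-1}{1-\gamma}\ge\Phi_\lambda(h)+2\sum(W_\lambda+\widetilde W_\lambda)h^2.$$

This is nonnegative, and it is positive when every $\lambda_i>0$.

For the loss (2), start with the subprobability $q^\circ=q(1+h)$, and put $s_x=\sum_yq^{1+\kappa}h^2$. Formula (2) makes sense for $q^\circ$, and

$$R(\lambda,q)-R(\lambda,q^\circ)=\sum q^\kappa\Big\{W_\lambda\frac{(1+h)^\kappa-1}{\kappa}-\widetilde W_\lambda\frac{(1+h)^{1+\kappa}-1}{1+\kappa}\Big\}\ge\Phi_\lambda(h)+2\sum_xp(x|\lambda)s_x.$$

If $q^\circ(\cdot|x)$ has mass less than one, then $s_x>0$. In that case, spread the missing mass evenly over a finite set of values of $y$. Call the resulting predictive distribution $q'$. For every $\lambda$, this step increases the loss at $x$ by at most the maximum of $q'(y|x)^\kappa$ over the chosen set. By taking sufficiently many points at which $q^\circ(y|x)$ is sufficiently small, we make this maximum at most $s_x$. Then $R(\lambda,q)-R(\lambda,q')\ge\sum_xp(x|\lambda)s_x$, which proves the theorem. □

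LEMMA 3. *If $\int_1^\infty dr/J(r)<\infty$, there is $\epsilon_0>0$ such that (14) holds for every finite measure $G$ with finite support.*

Lemma 3 is proved in the Appendix. We now specialize the test.

COROLLARY 1. *Let $\pi=\pi_{\alpha,\beta}$ be given by (4).*

(i) *Under the α-divergence of any order $\gamma>0$, $q_\pi$ is admissible if and only if $|\beta|-\alpha\le1$.*

(ii) *Under the density power divergence, put $s=\sum_{i\in I_+}(\beta_i-\kappa/2)-\alpha$. Then $q_\pi$ is admissible if and only if either $s<1$, or $s=1$ and $\#I_0\le1$.*

PROOF. The function $J(r)$ equals $r^{|\beta|-\alpha}$ in (i) and $r^s(1+\log r)^{\#I_0}$ in (ii). □

COROLLARY 2. *The predictive distribution $q_{\pi_{\rm S}}$ is admissible for every $d$ under each of the losses (1) and (2). The predictive distribution $q_{\pi_{\rm J}}$ is inadmissible under (1) if and only if $d\ge3$, and under (2) if and only if $(1-\kappa)d>2$.*

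PROOF. For $\pi_{\rm S}$ we have $|\beta|-\alpha=1$, and $s<1$ whenever $\kappa>0$. For $\pi_{\rm J}$, $J(r)$ equals $r^{(1-\kappa)d/2}$ if $0\le\kappa<1$, $(1+\log r)^{d-1}$ if $\kappa=1$, and $r^{(1-\kappa)/2}$ if $\kappa>1$. □

Thus, for $d\ge3$, every predictive distribution that improves on the Jeffreys procedure in Kullback–Leibler risk has larger Brier risk at some $\lambda$.

Condition (5) is unchanged when $|\lambda|$ in (4) is replaced by a linear form with positive coefficients. Corollary 1 therefore also covers the priors of Komaki (2015) for unequal durations.

**4. Interpretation and discussion.**

4.1. *The role of the loss.* Given $x$, the variable $y$ is spread over about $1/\sigma(x)$ values. A fixed relative error in their probabilities has a cost of constant order under (1), but of order $\sigma(x)^\kappa$ under (2). The density power divergence therefore discounts large counts, which replaces $\beta_i$ by $\beta_i-\kappa/2$ in the test. In a normal location model the spread does not depend on the parameter, and there is no such discount. This explains why squared error permits improvement on the Jeffreys procedure for normal means but not for Poisson means.

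4.2. *Earlier methods and open questions.* Integral tests for admissibility, and their connection with recurrence, go back to Brown (1971). Johnstone (1984) developed the connection for estimation of a Poisson mean. Eaton (1992) gave a recurrence condition that is sufficient for almost admissibility in a wide class of problems with bounded loss; see Hobert and Robert (1999) for a Poisson application.

Our sufficiency proof follows Blyth (1951), with squared cutoff functions as in Brown and Hwang (1982) and Komaki (2004). The separation argument in Theorem 3 is the one behind the necessary condition of Stein (1955). Averaging over random paths, used in Lemma 3, is a standard way to prove transience of a network [Lyons and Peres (2016), Chapter 2].

A further difficulty appears when $\gamma\ne1$. The quantity $\mathcal E(G)$ controls $U$ only within each lattice $x+\gamma\{0,1,\dots\}^d$. For irrational $\gamma$ these lattices are pairwise disjoint, so no path connects them. We pass from one lattice to another by the log-convexity of $Z_G$, at a cost that is summable along the paths.

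The dominating procedure in Theorem 3 is obtained by compactness and is not explicit. We do not determine whether $q_{\pi_{\rm S}}$ itself dominates $q_{\pi_{\rm J}}$ when $\gamma\ne1$. Orders $\gamma\le0$ are not treated.

## APPENDIX

PROOF OF LEMMA 1. Let $Z^*(z)$ be the right-hand side of (a). Let $\xi_1,\dots,\xi_d$ be independent gamma variables with shapes $z_i+\beta_i$ and rates $t_i$, and put $\rho=(1+|\xi|)/r_z$. We have $|\xi|\asymp t\cdot\xi$, and $t\cdot\xi$ is gamma with shape $|z|+|\beta|$ and rate one. Hence, for each fixed real $A$,

$$E\rho^A\lesssim1,\qquad E(\rho-1)^2\lesssim r_z^{-1},\qquad P(|\xi|>r_0)\gtrsim1.$$

For negative $A$, the first bound follows from the gamma moment formula when $|z|\ge|A|$, and from $\rho\ge1/r_z$ otherwise.

On $\{|\xi|>r_0\}$, the ratio $g(|\xi|)/g(1+|z|)$ and its reciprocal are both $\lesssim\rho^K+\rho^{-K}$. By (5) and the Cauchy–Schwarz inequality, every $F\ge0$ satisfies

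$$\int_{|\lambda|>r_0}F(\lambda)\lambda^ze^{-t\cdot\lambda}\,d\pi\lesssim Z^*(z)\{EF(\xi)^2\}^{1/2}.\tag{16}$$

For $F=1$, the same integral is at least a constant times

$$Z^*(z)\,\frac{P(|\xi|>r_0)^2}{E(\rho^K+\rho^{-K})}\gtrsim Z^*(z).$$

On $\{|\lambda|\le r_0\}$ we have $\lambda^z\le r_0^{|z|}\lesssim e^{-|z|}Z^*(z)$. This proves (a).

For (b), use $|\log\rho|\le|\rho-1|(1+\rho^{-1})$. The contribution of $\{|\lambda|>r_0\}$ is then

$$\lesssim E\big[|\rho-1|(\rho^C+\rho^{-C})\big]\lesssim r_z^{-1/2}.$$

The contribution of $\{|\lambda|\le r_0\}$ is $\lesssim e^{-|z|}r_z^{A+1}\lesssim r_z^{-1/2}$.

The derivative in (c) is the variance of $\log\lambda_i$ under $E_z$, so it is at most $E_z\log^2(t_i\lambda_i/z_i)$. The variable $\log(t_i\xi_i/z_i)$ has mean $O(1/z_i)$. Its cumulant of order $j\ge2$ is a polygamma value of size $O(z_i^{1-j})$. Its fourth moment is therefore $O(z_i^{-2})$, and (16) bounds the contribution of $\{|\lambda|>r_0\}$ by $C/z_i$. On $\{|\lambda|\le r_0\}$ the function $\lambda_i\log^2\lambda_i$ is bounded, so $\lambda^z\log^2(t_i\lambda_i/z_i)\lesssim z_ir_0^{|z|}$. This region contributes $\lesssim z_ie^{-|z|}\lesssim1/z_i$. □

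PROOF OF LEMMA 2. For $r\ge1$, let $S_i=\sum_{1\le n\le2r}n^{c_i-1}$. It is of order $r^{c_i}$, $1+\log r$ or $1$ according as $c_i$ is positive, zero or negative. If $r\le1+|x|<2r$, then $1+x_j\ge r/d$ for some $j$. Hence

$$\sum_{r\le1+|x|<2r}w(x)\lesssim g(r)\sum_j\frac{r^{c_j}}{S_j}\prod_iS_i.$$

Because $c_j\le c_1$,

$$(2r)^{-c_j}S_j=\sum_{1\le n\le2r}\frac1n\Big(\frac n{2r}\Big)^{c_j}\ge(2r)^{-c_1}S_1.$$

So the sum over the shell is $\lesssim g(r)r^{c_1}\prod_{i\ge2}S_i\asymp J(r)$. Both $F$ and $J$ vary by bounded factors on $[r,2r]$. Summing over $r=1,2,4,\dots$ completes the proof. □

PROOF OF SUFFICIENCY IN THEOREM 2. Assume (11). For $l=1,2,\dots$, define

$$\psi_l(r)=\frac{\min\{1,(l/r)^n\}}{J(r)},\qquad L_l=\int_1^\infty\psi_l(u)\,du,\qquad\chi_l(r)=\frac1{L_l}\int_r^\infty\psi_l(u)\,du,$$

and let $G_l(d\lambda)=\chi_l(1+|\lambda|)^2\pi(d\lambda)$. Moderate functions are bounded above and below by powers. We can therefore fix $n$, independently of $l$, so large that

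$$L_l<\infty,\qquad\int(1+|\lambda|)\,dG_l<\infty,\qquad\sum_xN_\pi(x)\chi_l(1+|x|)^2<\infty.\tag{17}$$

By (11), $L_l\to\infty$. Hence $\chi_l\to1$ pointwise, and $\chi_l\le1$. Dominated convergence gives $N_{G_l}\to N_\pi$ and $q_{G_l}\to q_\pi$ pointwise. All constants below are independent of $l$.

First, we bound the variation of $\chi_l$. The functions $\psi_l$ are moderate with a common constant. Integrating over $[r,2r]$ shows that

$$\delta(r):=\frac{r\psi_l(r)}{L_l\chi_l(r)}\lesssim1.$$

Moreover, $\delta(r)=-d\log\chi_l(r)/d\log r$ almost everywhere. Whenever $r\ge1$ and $re^\ell\ge1$, it follows that

$$e^{-C|\ell|}\le\frac{\chi_l(re^\ell)^2}{\chi_l(r)^2}\le e^{C|\ell|},\qquad\Big|\frac{\chi_l(re^\ell)^2}{\chi_l(r)^2}-1\Big|\lesssim\delta(r)|\ell|e^{C|\ell|}.\tag{18}$$

The second bound uses $\chi_l(r)-\chi_l(re^\ell)=L_l^{-1}\int_0^\ell re^u\psi_l(re^u)\,du$.

Next, we compare $q_{G_l}$ with $q_\pi$. Fix $x$, and put $r=1+\sum_ix_i/a_i$, $\eta=\delta(r)r^{-1/2}$ and $z=x+\gamma y$. Since

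$$r_z-r=\sum_i\frac{\gamma(a_iy_i-b_ix_i)}{a_it_i},$$

(7) gives $|r_z-r|\lesssim(1+\Delta)r^{1/2}$ and $r\lesssim r_z\lesssim(1+\Delta)r$. In particular, $|\log(r_z/r)|\lesssim(1+\Delta)r^{-1/2}$. Let

$$\ell=\log\frac{1+|\lambda|}{r}=\ell_z+\log\frac{r_z}{r}.$$

For each fixed $A$, Lemma 1(b) yields

$$E_ze^{A|\ell|}\lesssim(1+\Delta)^A,\qquad E_z\big[|\ell|e^{A|\ell|}\big]\lesssim(1+\Delta)^{A+1}r^{-1/2}.$$

Define

$$T(y)=\frac{H_{G_l}(x,y)}{\chi_l(r)^2H_\pi(x,y)}=\frac{E_z\,\chi_l(1+|\lambda|)^2}{\chi_l(r)^2}.$$

By (18), and by Jensen's inequality for $1/T$,

$$T+T^{-1}\lesssim(1+\Delta)^C,\qquad|T-1|\lesssim\eta(1+\Delta)^C.\tag{19}$$

By the mean value theorem, $T^{1/\gamma}$ satisfies (19) with another $C$. It follows from (7) and (9) that $S=\sum_yq_\pi(y|x)T(y)^{1/\gamma}$ satisfies $S\asymp1$ and $|S-1|\lesssim\eta$. Since

$$N_{G_l}(x)=N_\pi(x)\chi_l(r)^2S^\gamma,\qquad\frac{q_{G_l}(y|x)}{q_\pi(y|x)}=\frac{T(y)^{1/\gamma}}S,\tag{20}$$

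the ratio $q_{G_l}/q_\pi$ satisfies (19) as well.

In (3) we have $\varphi(u)\le\frac12(u-1)^2\max(1,u^{\gamma+\kappa-2})$. Using (7) and (9) again, we obtain

$$N_{G_l}(x)D\big(q_{G_l}(\cdot|x),q_\pi(\cdot|x)\big)\lesssim N_\pi(x)\chi_l(r)^2\sigma(x)^\kappa\eta^2\asymp\frac{w(x)\,r\psi_l(r)^2}{L_l^2}.$$

Here $r\asymp1+|x|$. Lemma 2 and the inequality $\psi_lJ\le1$ give

$$\sum_xN_{G_l}(x)D\big(q_{G_l}(\cdot|x),q_\pi(\cdot|x)\big)\lesssim\frac1{L_l^2}\int_1^\infty\psi_l(u)^2J(u)\,du\le\frac1{L_l}\to0.\tag{21}$$

The Bayes risk $\int R(\lambda,q_{G_l})\,dG_l$ is finite. For $\gamma\ne1$ it equals $\sum_x\{m_{G_l}(x)-N_{G_l}(x)\}/\{\gamma(1-\gamma)\}$, which is finite by (17) and (20). For the Kullback–Leibler loss, use (17) and $-\log q_{G_l}(y|x)\lesssim1+|x|+|y|$. The loss (2) is bounded.

Finally, suppose that $R(\lambda,q')\le R(\lambda,q_\pi)$ for all $\lambda$. Integrate against $G_l$, apply (6) and cancel the finite Bayes risk. By (21),

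$$\sum_xN_{G_l}(x)D\big(q_{G_l}(\cdot|x),q'(\cdot|x)\big)\to0.$$

Fatou's lemma, applied to the terms of (3), gives $D(q_\pi(\cdot|x),q'(\cdot|x))=0$ for every $x$. Hence $q'=q_\pi$, and $q_\pi$ is admissible. □

PROOF OF LEMMA 3. Both sides of (14) are homogeneous of degree one in $G$, so we may assume $G(\{\mathbf 1\})=1$. No constant below depends on $G$.

First, we construct a random sequence $X_2,X_3,\dots$ in the sample space. Take independent variables $\omega_i$, uniform on $[1,2]$ for $i\in I_+$ and uniform on $[3/2,2]$ for $i\in I_0$. Set

$$X_{k,i}=\begin{cases}\lfloor\omega_ik^2\rfloor,&i\in I_+,\\ \lfloor k^{\omega_i}\rfloor,&i\in I_0,\\ 0,&\text{otherwise.}\end{cases}$$

Call the coordinates in $I_+\cup I_0$ active. Uniformly in $\omega$, and for active $i$,

$$1+|X_k|\asymp k^2,\qquad X_{k,i}\gtrsim k^{3/2},\qquad0\le X_{k+1,i}-X_{k,i}\lesssim X_{k,i}^{1/2}.\tag{22}$$

The probability that $X_{k,i}=n$ is at most $k^{-2}$ for $i\in I_+$ and at most $2/(n\log k)$ for $i\in I_0$. At every possible value $x$ of $X_k$,

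$$w(x)\asymp g(k^2)\prod_{i\in I_+}k^{2c_i-2}\prod_{i\in I_0}x_i^{-1}.$$

Hence $P(X_k=x)\lesssim w(x)/J(k^2)$. A given $x$ can occur only when $k\asymp(1+|x|)^{1/2}$, so

$$\sum_kP(X_k=x)\lesssim\frac{w(x)(1+|x|)^{1/2}}{J(1+|x|)}.\tag{23}$$

Next, we compare $v$ at consecutive points $x=X_k$ and $x'=X_{k+1}$. Let $B$ be the set of $y$ such that

$$0\le y_i-b_ix_i/a_i\le x_i^{1/2}\quad\text{for active }i,\qquad y_i=0\quad\text{otherwise}.$$

Then $\#B\asymp1/\sigma(x)\asymp1/\sigma(x')$. Take $y\in B$ and put $z=x+\gamma y$. By (22), there is a nonrandom $k_0$ such that $z_i\ge x_i'\ge1$ for all active $i$ whenever $k\ge k_0$. Each active $z_i$ then lies between two consecutive points of $x_i'+\gamma\{0,1,\dots\}$.

By Hölder's inequality, $\log Z_G$ is convex. By Lemma 1(c) and (22), the second derivative of $\log Z_\pi$ in the $i$th coordinate is at most $Ck^{-3/2}$ between these two points, whatever the other coordinates are. Thus $\log U(z)+Ck^{-3/2}z_i^2$ is convex in $z_i$ on this interval of length $\gamma$. It follows that $\log U(z)$ exceeds the larger of its two endpoint values by at most $C\gamma^2k^{-3/2}$.

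Move the active coordinates, one at a time, to the endpoint with the larger value of $U$. This produces a vector $y'=y'(y)$ of nonnegative integers, zero in the inactive coordinates, such that

$$|x_i'+\gamma y_i'-z_i|\le\gamma,\qquad f(x,y)\le e^{Ck^{-3/2}}f(x',y').\tag{24}$$

The map $y\mapsto y'$ is at most $3^d$-to-one. By (22) and the definition of $B$, both $\Delta(x,y)$ and $\Delta(x',y')$ are bounded by a constant $\Delta_0$. For any point $u$ of the sample space, define $\theta(u)\ge0$ by

$$\theta(u)^2=\sigma(u)\sum_{y:\,\Delta(u,y)\le\Delta_0}\{f(u,y)-v(u)\}^2.$$

Theorem 1 gives

$$\sum_uw(u)\theta(u)^2\lesssim\mathcal E(G).\tag{25}$$

By (24), for every $y\in B$,

$$v(x)\le|f(x,y)-v(x)|+e^{Ck^{-3/2}}\big\{v(x')+|f(x',y')-v(x')|\big\}.$$

Averaging over $B$ and using the Cauchy–Schwarz inequality, we get

$$v(X_k)\le e^{Ck^{-3/2}}\big\{v(X_{k+1})+C\theta(X_k)+C\theta(X_{k+1})\big\},\qquad k\ge k_0.\tag{26}$$

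Finally, we iterate (26). By (13),

$$v(x)^2=\frac1{N_\pi(x)}\int\sum_yW_\lambda(x,y)\,dG.$$

Since $G$ has finite support, (8) and (12) show that $v(x)\to0$ as $|x|\to\infty$. On the other hand, $G(\{\mathbf 1\})=1$ and $X_{k_0}$ has finitely many possible values, so $v(X_{k_0})\gtrsim1$. Because $\sum_kk^{-3/2}<\infty$, iteration gives

$$1\lesssim\sum_{k\ge k_0}\theta(X_k)$$

for every $\omega$. Take expectations and apply (23), the Cauchy–Schwarz inequality, (25) and Lemma 2 with $F(r)=r/J(r)^2$. The result is

$$1\lesssim\Big\{\sum_xw(x)\theta(x)^2\Big\}\Big\{\sum_x\frac{w(x)(1+|x|)}{J(1+|x|)^2}\Big\}\lesssim\mathcal E(G)\int_1^\infty\frac{dr}{J(r)}.$$

The last integral is finite, and (14) follows. □
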